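# How Many Labels Does It Take? The Approximation Threshold of Prototype Selection for User-Persona Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Customer personas can be generated cheaply by asking a large language model (LLM) to label a few prototype users and spreading the labels by random walks on the purchase graph. The number of prototypes and their identities are currently chosen heuristically. We study the underlying optimization problem: given the graph, find the smallest label budget that determines every user-persona affinity to absolute error $\epsilon$.

We determine how well this problem can be approximated. Suppose that on a graph with $n$ users we may spend $\Gamma$ times the optimal budget and incur error $A\epsilon$. For $(\log\log n)^5\le\Gamma\le\log n$, the best loss attainable in randomized polynomial time is
$$A=\Theta\left(\frac{\log\log n}{\log\Gamma}\right),$$
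unless NP has randomized quasi-polynomial algorithms. At the smallest overhead in this range, the threshold is $\Theta(\log\log n/\log\log\log n)$. It is the same for every number of labeling rounds. Our algorithm, ProtoPlan, uses one round, serves any number of personas, and competes with fully sequential strategies. The hardness result already holds for one-step walks.

## 1 Introduction

Shi et al. [1] represent each customer by readable personas, such as *Bargain Hunter*. LLM calls are expensive, so their method GPLR labels only $\tau$ prototype users, selected over $T$ rounds by a diversity-uncertainty score. Everyone else receives personas through random-walk affinities. In their experiments, labeling 5% of the users works about as well as labeling all of them.

This leaves open the question that a platform faces before paying for labels: how many does its own graph need, and where should they go? The answer varies widely. If all users buy the same single product, $O(1/\epsilon^2)$ labels suffice. If no two users share a product, everyone must be labeled.

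The standard approach controls the error of each user separately and takes a union bound, which costs a factor $\log n$ in labels. The problem also resembles set cover, so one might expect this factor to be unavoidable. It is not. For every fixed $K$, an overhead of about $(\log n)^{1/K}$ is achievable with error $O(K\epsilon)$. This exchange between labels and accuracy turns out to be the best available to any efficient algorithm.

Our contributions are as follows.

- We give ProtoPlan, a polynomial-time planner with label overhead $O((\log n)^{1/K}(\log\log n)^4)$ and error $O(K\epsilon)$ on every graph (Theorem 1).
- We show that it is hard to tell graphs on which one cheap round suffices from graphs on which every sequential strategy is expensive. In particular, constant overhead with constant loss is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).
- We show that the two bounds match up to a constant factor in the loss, for every number of rounds (Theorem 3).

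## 2 Problem Formulation

This section recalls the affinities of [1] and then defines the budget problem.

### 2.1 Preliminaries

**Affinities.** Purchases form a bipartite graph $\mathsf G=(U,V,E)$ with $n=|U|$ users and no isolated nodes. Let $\mathbf P$ and $\mathbf P'$ be the user-to-product and product-to-user transition matrices. For a walk length $\hat\ell$, the attention and affinity matrices are
$$\mathbf\Pi=\frac1{\hat\ell}\sum_{\ell=1}^{\hat\ell}(\mathbf P\mathbf P')^\ell,\qquad \mathbf\Psi=\mathbf\Pi\mathbf L .$$
Row $i$ of $\mathbf L$ holds the persona weights that the LLM would give user $i$, and has $\ell_1$ norm at most 1. Any de-biasing coefficients are treated as fixed. Thus $\mathbf\Psi$ is the affinity matrix under full labeling.

**Notations.** We write $\log$ for the binary logarithm and $\Lambda=2+\ln n$. For a vector $\theta$, $\theta^2$ is its entrywise square. The symbols $C,C_0,C_1,\dots$ denote absolute constants.

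### 2.2 The Label Budget

A *$T$-round strategy* knows $\mathsf G$ and queries labels in $T$ batches. Each batch may depend on earlier answers and on random coins. The case $T=\infty$ is fully sequential.

Let $\mathrm{OPT}_T(\epsilon)$ be the least integer $\tau\ge1$ for which some $T$-round strategy makes at most $\tau$ queries and, for every $x\in\{0,1\}^U$, outputs $y$ with $\|y-\mathbf\Pi x\|_\infty\le\epsilon$ with probability at least $2/3$. This benchmark has unlimited computation and only has to handle one persona. Clearly $\mathrm{OPT}_\infty\le\mathrm{OPT}_T\le\mathrm{OPT}_1\le n$.

**Goal.** The input of $\mathrm{Budget}_T(\Gamma,A)$ is $\mathsf G$, $\hat\ell$, $\epsilon\in(0,1)$ and $\tau\le n$. An algorithm must

- accept if $\mathrm{OPT}_T(\epsilon)\le\tau$, and
- reject if $\mathrm{OPT}_T(A\epsilon)>\Gamma\tau$.

Any planner that guarantees error $A\epsilon$ with a stated budget of at most $\Gamma\cdot\mathrm{OPT}_T(\epsilon)$ solves this problem. Polynomial time means polynomial in the size of $\mathsf G$, $\hat\ell$ and $1/\epsilon$.

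## 3 Related Work

We review work on choosing samples and then credit the techniques we use.

Designing one sample for several weighted sums is classical [2, 3]. For a single total of bounded outcomes, Aronow and Lopatto [4] find the exact minimax unbiased design. Klees et al. [5] prove consistency of label spreading from sampled annotations. Graph label selection [6, 7] also chooses nodes to label, but it optimizes a cut-based objective. In information-based complexity, Heinrich [8] analyzes vector-valued means over disjoint blocks and shows that adaptivity can help polynomially for some $L_p$ input classes; see also [9]. We know of no published algorithm with sublogarithmic overhead for the problem of Section 2.2, and no published hardness result for it.

Our estimator combines Horvitz–Thompson weights [10] with chaining [11]. Lemmas 3 and 5 adapt the uniform-convexity and convex-separation approaches to entropy duality [12, 13], implemented with the $p$-norm perceptron [14] and multiplicative updates [15]. Lemma 4 is a change of density in the spirit of Maurey [16], proved by a direct-sum argument of the kind used in information complexity [17]. The hardness proof uses Label Cover [18–20], Parseval list decoding as in [21], and Zuckerman's amplification by random samplers [22].

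## 4 Solution Framework

This section presents ProtoPlan. All proofs are in Appendix A.

### 4.1 Main Idea

Set $\delta=500\epsilon$ and $\tau'=C_0\tau$. Here $C_0$ is large enough that the coordinatewise median of $C_0$ runs raises a success probability of $2/3$ to $0.99$.

ProtoPlan first chooses a set $S$ of users who will certainly be labeled. Let $U'=U\setminus S$ and $\mathbf M=\mathbf\Pi[:,U']$, and let $\mathcal T$ be the set of rows of $\mathbf M$. If $U'$ is empty, we are done. For positive weights $p$ on $U'$ and $d\ge1$, define
$$\mathcal K_{p,d}=\{\theta:\|\theta\|_\infty\le1,\ \langle p,\theta^2\rangle\le d\},\qquad \|u\|_{p,d}=\max_{\theta\in\mathcal K_{p,d}}\langle u,\theta\rangle .$$
Informally, $\mathcal K_{p,d}$ contains the label perturbations about which a sample with rates $p$ reveals $O(d)$ bits. A set is *$(p,d,\rho)$-separated* if its pairwise distances in this norm exceed $\rho$.

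The algorithm looks for weights under which the rows form roughly $e^d$ clusters at each scale $d_k=\Lambda^{k/K}$. A union bound over clusters then replaces the union bound over users.

> **Algorithm 1: ProtoPlan$(\mathbf\Pi,\epsilon,\tau,K)$**
>
> 1. $S\leftarrow$ HeavySelect. Set $w_i\leftarrow1$ for $i\in U'$.
> 2. Repeat $\lfloor40\tau'\ln n\rfloor+1$ times:
>    - Set $p\leftarrow12\tau'w/\|w\|_1$.
>    - For $k=1,\dots,K$, greedily build a maximal $(p,d_k,400\delta)$-separated set $\mathcal T_k\subseteq\mathcal T$.
>    - Test whether (a) $\|t\|_{p,1}\le4\delta$ for all $t\in\mathcal T$, and (b) $\ln|\mathcal T_k|\le C_2d_k\log^4(2d_k)$ for all $k$.
>    - If both hold, return ChainEstimate$(p)$.
>    - Otherwise set $h\leftarrow$ Violation$(p)$ and $w_i\leftarrow w_i(1+h_i)$.
> 3. Return FAIL.

### 4.2 Subroutine Descriptions

**HeavySelect.** For $z\in[0,1]^U$ and uniform random signs $\xi$, let
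$$b(z)=\mathbb E\,\|\mathbf\Pi\,\mathrm{diag}(1-z)\,\xi\|_\infty .$$
Replace the expectation by an average over $O(n\epsilon^{-2}\log(2/\epsilon))$ samples. Minimize this average subject to $\sum_iz_i\le\tau'$, which is a linear program. Return $S=\{i:z_i\ge1/2\}$, so that $|S|\le2\tau'$.

**Lemma 1.** *If $\mathrm{OPT}_\infty(\epsilon)\le\tau$, then $b(\mathbf 1_S)\le12\epsilon$ with probability at least $0.99$.*

**ChainEstimate.** This subroutine uses the following split.

**Lemma 2.** *Suppose $\|u\|_{p,d}\le\rho$. Let $u^\circ$ keep the entries with $|u_i|\le\rho p_i/d$ and be zero elsewhere. Then $\|u-u^\circ\|_1\le\rho$ and $\sum_i(u_i^\circ)^2/p_i\le\rho^2/d$.*

For $t\in\mathcal T$, put $t_{K+1}=t$ and $t_0=0$. For $k=K,\dots,1$, let $t_k$ be the first element of $\mathcal T_k$ within $400\delta$ of $t_{k+1}$ in $\|\cdot\|_{p,d_k}$. Define $g_k=t_{k+1}-t_k$ for $0\le k\le K$, and split $g_k$ with $d=d_k$ and $\rho=400\delta$.

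Let $\widetilde{\mathbf\Pi}$ agree with $\mathbf\Pi$ on the columns in $S$, with each row $t$ of $\mathbf M$ replaced by $\sum_kg_k^\circ$. Set $\pi_i=1$ on $S$ and $\pi_i=\min(1,\lambda p_i)$ on $U'$, where $\lambda=C_3\Lambda^{1/K}\log^4\Lambda$. The plan labels each user $i$ independently with probability $\pi_i$. With $I_i$ indicating that $i$ was labeled, it outputs
$$\hat{\mathbf\Psi}=\widetilde{\mathbf\Pi}\,\mathrm{diag}(I_i/\pi_i)\,\mathbf L .$$

**Violation.** This subroutine finds users whose weights are too low. It is described in Section 5.

**Theorem 1.** *For every integer $K\ge1$, ProtoPlan runs in polynomial time (also polynomial in $K$). If $\mathrm{OPT}_\infty(\epsilon)\le\tau$, it returns a plan with probability at least $0.99$. Every plan it returns satisfies*
$$\sum_i\pi_i=O(\tau\Lambda^{1/K}\log^4\Lambda),\qquad \mathbb E\max_{u,r}\big|\hat{\mathbf\Psi}[u,r]-\mathbf\Psi[u,r]\big|=O(K\epsilon)$$
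*for every $\mathbf L$, regardless of the number of personas.*

We describe the algorithm in exact arithmetic. Its thresholds can be loosened at the cost of constant factors, so polynomial precision suffices.

## 5 Sampling Weight Computation

We first show that a cheap strategy forces good weights to exist, and then show how to find comparable weights.

### 5.1 Existence

Fix $p$, $d$ and $D_0\ge72\delta$. A *request* is a triple $(F,s,D)$ with $\emptyset\ne F\subseteq\mathcal T$, $s\in\mathbb R^{U'}$ and $D\ge D_0$, such that $\|t-s\|_{p,d}\ge D$ for all $t\in F$. A *$\beta$-cut* for it is a vector $c\in3\mathcal K_{p,d}$ with $\langle t-s,c\rangle\ge D/4$ for at least $\beta|F|$ rows $t\in F$.

**Lemma 3.** *Suppose $\|t\|_{p,1}\le4\delta$ for all $t\in\mathcal T$, and let $F_0\subseteq\mathcal T$ be $(p,d,2D_0)$-separated. There is a polynomial-time procedure that issues $O(\log^2(2d))$ requests, such that if each is answered by a $\beta$-cut, then $|F_0|\le(2/\beta)^{C\log^2(2d)}$.*

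A cheap labeling strategy supplies such cuts. To see this, we hide a perturbation among many independent copies of itself. The strategy learns little about any one copy, yet its output determines that copy's effect once the others are revealed.

**Lemma 4.** *Suppose $\mathrm{OPT}_\infty(\epsilon)\le\tau$ and $b(\mathbf 1_S)\le12\epsilon$. Then there are positive weights $p^*$ of total $3\tau'$ such that:*

1. *$\|t\|_{p^*,1}\le4\delta$ for all $t\in\mathcal T$;*
2. *for all $d\ge1$, every $(p^*,d,144\delta)$-separated subset of $\mathcal T$ has size at most $N_d=\exp(C_1d\log^2(2d))$.*

### 5.2 Efficient Search

The weights $p^*$ depend on an unknown optimal strategy. Violation therefore runs the procedure of Lemma 3 and answers its requests greedily. When this fails, the failure points toward $p^*$.

**Lemma 5.** *If $p$ fails test (a) or (b), we can find in polynomial time $d\ge1$ and $h\in[0,1]^{U'}$ such that $\langle p,h\rangle\le d$, while $\langle p^*,h\rangle\ge d/2$ for every $p^*$ with the properties in Lemma 4.*

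## 6 Hardness of Budget Planning

We now construct purchase graphs on which no efficient algorithm can substantially improve on Theorem 1.

**Theorem 2.** *Let $A\ge1$ and $\Gamma\ge2$ be integers. Given a 3SAT formula of size $\nu\ge2$ and any $n\ge\nu^{(\Gamma A)^{C_4A}}$, a randomized $\mathrm{poly}(n)$-time reduction outputs a budget $\tau$ and a purchase graph with $n$ users. For $\hat\ell=1$, with probability at least $0.99$:*

- *if the formula is unsatisfiable, then $\mathrm{OPT}_1(1/(4A))\le\tau$;*
- *if the formula is satisfiable, then $\mathrm{OPT}_\infty(1/4)>\Gamma\tau$.*

**Label Cover.** An instance is a biregular bipartite graph between *variables* and *tests*. Each edge $vy$ carries a map $\varphi_{vy}$ from the variable alphabet $\Sigma$ to the test alphabet. An assignment satisfies the edge if $\varphi_{vy}$ sends the symbol of $v$ to the symbol of $y$.

We use the following result [18–20]. For $s\in(0,1/2)$, a formula of size $\nu$ reduces in time $\nu^{O(\log(1/s))}$ to an instance with degrees and alphabets of size $\mathrm{poly}(1/s)$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most an $s$ fraction can.

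**Parameters.** Put $K=60A$, $\eta=1/K$ and $s=\eta^4$. Let $r$ be the degree of a test, and let $H$ be the least power of two exceeding $\max(|\Sigma|,2K)$. Set
$$m=200\,\Gamma KH,\qquad B=2+K^2r(m+|\Sigma|),\qquad w_k=B^{k-1}w_1\quad(1\le k\le K).$$
Take $w_K$ disjoint copies of the instance, with variable set $\mathcal X$ and test set $\mathcal Y$ in total. Choose $w_1$ to be the least positive integer with
$$\ln(100K^2|\mathcal Y|)\le\eta^2w_1/2. \tag{1}$$
Then $w_1=O(K^2(K\log B+\log K\log\nu))$. For each *level* $k\in[K]$, divide the copies into $w_k$ equal groups. Finally, let $\tau=2KH|\mathcal X|$.

**Data users.** Each variable $v$ has $m$ *cells* $(v,c)$. Each cell consists of $H$ users, indexed by $z\in[H]$. Assign distinct nonconstant Walsh functions $\chi_a:[H]\to\{\pm1\}$ to the symbols $a\in\Sigma$. For a labeling $x$, define
$$\alpha(v,c)=\operatorname{avg}_z x_{v,c,z},\qquad \beta_a(v,c)=\operatorname{avg}_z x_{v,c,z}\chi_a(z).$$
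The mean label on the half-cell $\{z:\chi_a(z)=\sigma\}$ is $\alpha(v,c)+\sigma\beta_a(v,c)$. Parseval's identity gives $\sum_a\beta_a(v,c)^2\le1$.

**Views and histories.** A *view* of a test $y$ consists of a symbol $a_v$ for each neighbor $v$, with all $\varphi_{vy}(a_v)$ equal, and a sign $\sigma_{v,c}$ for each cell of each neighbor. Its *value* is
$$\operatorname{avg}_{v,c}\alpha(v,c)+\operatorname{avg}_{v,c}\sigma_{v,c}\beta_{a_v}(v,c).$$
We call the two terms the *mean part* and the *signed part*.

The $0$-history is empty. A *level-$k$ seed* is a $(k-1)$-history together with an index in $[|\mathcal Y|]$. The reduction assigns to each such seed $w_k$ independent uniform tests, one from each group. A *$k$-history* is a level-$k$ seed together with a view of each of its tests. In particular, a seed determines all views at lower levels.

**Readers and products.** Create one user, called a *reader*, for each $K$-history. For each of her level-$k$ views and each of the $rm$ half-cells that it specifies, create $B^{K-k}$ new products. They are bought by that half-cell and by this reader only. Every level then accounts for a $1/K$ share of her purchases. Since $H/2\ge K$, her affinity is within $\eta$ of
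$$\psi=\frac1K\sum_{k=1}^K(\text{average value of her level-}k\text{ views}). \tag{2}$$

If $J$ products have been created so far, add $K(J+1)$ products bought by exactly the data users. The affinity of each data user is then within $\eta$ of the mean label of all data users. Finally, pad to $n$ users with newcomers who all buy a single separate product.

The intuition is as follows. A satisfying assignment lets the signed parts be large for all seeds at once, so the errors of the $K$ levels add up. Without one, few seeds have large signed parts. Each of those few fixes everything below it, and a small sample estimates that part accurately.

Theorems 1 and 2 together give the threshold.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for every $T\in\{1,2,\dots,\infty\}$. Let $\Gamma(n)$ and $A(n)$ be polynomial-time computable positive integers with $(\log\log n)^5\le\Gamma\le\log n$ for large $n$.*

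1. *If $A\ge C\log\log n/\log\Gamma$, then $\mathrm{Budget}_T(\Gamma,A)$ has a randomized polynomial-time algorithm.*
2. *If $A\le c\log\log n/\log\Gamma$, it has none, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(\nu^{O(\log\nu)})$.*

*Moreover, for any constants $\Gamma,A\ge1$, it has none unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 7 Conclusion

Prototype selection for random-walk affinities has a doubly logarithmic approximation threshold, and one round of independent sampling attains it. The plan depends only on the graph, so it remains valid when the persona set changes.

Our guarantees are worst-case over labelings, and do not exclude further savings under an assumed homophily model. The running time is polynomial rather than near-linear, and we report no experiments. The exact threshold for overheads below $(\log\log n)^5$ remains open.

## A Proof of Theorems

We use four standard facts.

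- **(F1)** For a sum $Z=\sum_i\xi_iv_i$ with uniform signs in a normed space, $\mathbb E\|Z\|^2\le2(\mathbb E\|Z\|)^2$ [23]. Multiplying the $v_i$ by scalars in $[-1,1]$ does not increase $\mathbb E\|Z\|$.
- **(F2)** Let each of $Z_1,\dots,Z_N$ be a sum of independent centered terms bounded by $a$, with variance at most $v$. Then $\mathbb E\max_j|Z_j|\le\sqrt{2v\ln(2N)}+a\ln(2N)$ [24].
- **(F3)** For $q\ge2$, the function $f(y)=\frac12\|y\|_q^2$ satisfies $f(y+z)\le f(y)+\langle\nabla f(y),z\rangle+\frac{q-1}2\|z\|_q^2$. The same holds for weighted $\ell_q$ norms.
- **(F4)** Minimum and supremum can be exchanged for a function that is continuous and convex on a compact convex set in its first argument, and affine on a convex set in its second [25].

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** Amplify an optimal strategy to success probability $0.99$ with at most $\tau'$ queries, none repeated. Run it on $x=(1+\xi)/2$ for uniform signs $\xi$. Some choice of coins and transcript has conditional success probability at least $0.99$. Let $S^*$ be its queried set. The remaining signs are conditionally uniform.

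Hence $Z=\mathbf\Pi\,\mathrm{diag}(1-\mathbf 1_{S^*})\xi$ is within $2\epsilon$ of a fixed vector with probability at least $0.99$. The same holds for $-Z$, so $\Pr[\|Z\|_\infty>2\epsilon]\le0.02$. If $\mathbb E\|Z\|_\infty>4\epsilon$, then (F1) and the Paley–Zygmund inequality would make this probability at least $1/8$. Thus $b(\mathbf 1_{S^*})\le4\epsilon$.

The integrand defining $b$ lies in $[0,1]$ and is 1-Lipschitz in $z$ for the sup norm. Hoeffding's inequality on an $\epsilon/4$-grid shows that, with probability at least $0.99$, the sample average is within $\epsilon$ of $b$ everywhere. The minimizer then has $b(z)\le6\epsilon$. Since $1-z_i>1/2$ outside $S$, (F1) gives $b(\mathbf 1_S)\le12\epsilon$. ∎

**Proof of Lemma 2.** Let $\theta_i$ be $du_i/(\rho p_i)$ clipped to $[-1,1]$. Then
$$W:=\langle u,\theta\rangle=\|u-u^\circ\|_1+\frac d\rho\sum_i\frac{(u_i^\circ)^2}{p_i},\qquad\langle p,\theta^2\rangle\le\frac d\rho W .$$
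If $W>\rho$, then $\sqrt{\rho/W}\,\theta\in\mathcal K_{p,d}$, which gives $\|u\|_{p,d}\ge\sqrt{\rho W}>\rho$. So $W\le\rho$, and both claims follow. ∎

**Proof of Lemma 3.** Put $q=2+\lceil\log d\rceil$. We first prove a halving claim: if $F\subseteq\mathcal T$ is nonempty and has $\|\cdot\|_{p,d}$-diameter at most $4D$, where $D\ge D_0$, then $O(q)$ requests produce a subset of diameter at most $2D$ and size at least $(\beta/2)^{O(q)}|F|$.

Define
$$\|y\|_\star^2=\Big(\sum_ip_i|y_i|^q\Big)^{2/q}+\frac{\langle p,y^2\rangle}d,\qquad R(y)=\tfrac12\|y\|_\star^2 .$$
By (F3), $R(y+z)\le R(y)+\langle\nabla R(y),z\rangle+\frac q2\|z\|_\star^2$. Since $d^{1/q}\le2$, every $c\in3\mathcal K_{p,d}$ has $\|c\|_\star^2\le45$.

Split each row by Lemma 2 at scale 1 with $\rho=4\delta$. Fix $\bar t\in F$ and put $v_t=t^\circ-\bar t^{\,\circ}$. Then
$$\|v_t\|_{p,d}\le4D+8\delta,\qquad \sum_iv_{t,i}^2/p_i\le(8\delta)^2 .$$
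Suppose $\|y\|_\star\le1$. The entries of $y$ of magnitude at most 1 form a vector in $\mathcal K_{p,d}$. The other entries satisfy $\sum p_iy_i^2\le\sum p_i|y_i|^q\le1$. By Cauchy–Schwarz, $\langle v_t,y\rangle\le4D+16\delta\le5D$. It follows that for all $y$,
$$\Phi_t(y):=R(y)-\langle v_t,y\rangle\ge-25D^2/2 .$$

Start from $y=0$ with all rows of $F$ alive. In each step, put $s=\bar t^{\,\circ}+\nabla R(y)$. If at least half of the live rows have $\|t-s\|_{p,d}<D$, return those rows. Otherwise request a cut $c$ for the live rows with $\|t-s\|_{p,d}\ge D$, and keep only the rows it cuts. Then replace $y$ by $y+\gamma c$, where $\gamma=D/(540q)$.

Every surviving row satisfies
$$\langle v_t-\nabla R(y),c\rangle=\langle t-s,c\rangle-\langle t-t^\circ,c\rangle\ge D/4-12\delta\ge D/12 .$$
Its potential therefore falls by at least $\gamma D/12-45q\gamma^2/2=D^2/(12960q)$. At least a $\beta/2$ fraction survives each step, so some row is always alive. As $\Phi_t(0)=0$, the process stops within $O(q)$ steps. This proves the claim.

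Since $\mathcal K_{p,d}\subseteq\sqrt d\,\mathcal K_{p,1}$, the diameter of $F_0$ is at most $8\delta\sqrt d$. Apply the claim successively with $D=2^qD_0,\dots,2D_0,D_0$. The final set has diameter at most $2D_0$, so it is a single row. Therefore $(\beta/2)^{O(q^2)}|F_0|\le1$. ∎

**Proof of Lemma 4.**

*Step 1: random labels.* For $\mu\in[-\frac12,\frac12]^{U'}$, draw independent signs $\xi_i$ with means $\mu_i$. Run the amplified strategy with labels $(1+\xi_i)/2$ on $U'$ and $0$ on $S$. Symmetrization and (F1) give
$$\mathbb E\|\mathbf M(\xi-\mu)\|_\infty\le2b(\mathbf 1_S)\le24\epsilon .$$
An affine change of the output gives a vector $o$ within $2\epsilon$ of $\mathbf M\xi$ with probability at least $0.99$. By Markov's inequality,
$$\Pr[\|o-\mathbf M\mu\|_\infty\le\delta]\ge0.9. \tag{3}$$

Let $P_\mu$ be the law of the coins and transcript, and let $Q\subseteq U'$ be the queried set. The divergence between signs with means $a,a'\in[-\frac12,\frac12]$ is at most $(a-a')^2/(1-a'^2)$. The chain rule therefore gives
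$$\mathrm{KL}(P_\mu\|P_{\mu'})\le\tfrac43\,\mathbb E_\mu\sum_{i\in Q}(\mu_i-\mu_i')^2. \tag{4}$$

*Step 2: single rows.* Let $p^0_i=P_0[i\in Q]$, so that $\sum_ip_i^0\le\tau'$. Suppose $\|\theta\|_\infty\le1$ and $\langle p^0,\theta^2\rangle\le1$. By (4) and Pinsker's inequality, $P_0$ and $P_{\theta/2}$ have total variation distance below $0.41$. Their success events in (3) must then intersect, so $\|\mathbf M\theta\|_\infty\le4\delta$. This proves part 1 for all positive $p^*\ge p^0$.

*Step 3: hiding a perturbation.* Fix a finite $\delta$-net $\mathcal N$ of $\mathbf M[-3,3]^{U'}$ in the sup norm. Call $(u,\theta)$ *aligned* if $\|\theta\|_\infty\le1$ and $u_i\theta_i\ge0$ for all $i$. Let $\mathcal Z(u,\theta)$ be the set of $y\in\mathcal N$ for which some $\Delta$ satisfies
$$|\Delta_i|\le3|\theta_i|\ \text{ for all } i,\qquad\langle u,\Delta\rangle\ge\tfrac12\langle u,\theta\rangle,\qquad\|\mathbf M\Delta-y\|_\infty\le9\delta. \tag{5}$$
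Taking $\Delta=\theta$ shows that this set is nonempty.

Consider any finitely supported distribution on aligned pairs, and let $\kappa=\max_i\mathbb E\theta_i^2$. We claim that some distribution $f_0$ on $\mathcal N$ satisfies
$$\mathbb E\ln\frac1{f_0(\mathcal Z(u,\theta))}\le2\ln2+240(1+\tau'\kappa). \tag{6}$$

Let $J=\lceil1/(40\max(\kappa,1/\tau'))\rceil$. Draw independent pairs $(u^j,\theta^j)$ and uniform signs $\sigma_j$ for $j\in[J]$. Set
$$X_i=\sum_j\sigma_j\theta_i^j,\qquad Y_i=\sum_j(\theta_i^j)^2,\qquad\mu_i=\tfrac14\,\mathrm{clip}_{[-2,2]}(X_i)\,\min\{1,(3-Y_i)_+\}.$$
Define $X^{-j}$, $Y^{-j}$ and $\mu^{-j}$ in the same way with copy $j$ omitted. Then
$$|\mu_i-\mu_i^{-j}|\le\tfrac14\big(|\theta_i^j|+2(\theta_i^j)^2\big)\le\tfrac34|\theta_i^j| .$$
If $Y_i\ge4$, all these differences vanish. Thus $\sum_j(\mu_i-\mu_i^{-j})^2\le9/4$ for every $i$ and every outcome. Summing (4) over $j$ and using exchangeability gives
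$$\mathbb E\,\mathrm{KL}(P_\mu\|P_{\mu^{-1}})\le3\tau'/J. \tag{7}$$

Condition on $(u^1,\theta^1)=(u,\theta)$ and put $\Delta=4\sigma_1(\mu-\mu^{-1})$. Then $|\Delta_i|\le3|\theta_i|$. Moreover, $\Delta_i=\theta_i$ whenever $|X_i^{-1}|\le1$ and $Y_i^{-1}\le1$. Since $(J-1)\kappa\le1/40$, Chebyshev's and Markov's inequalities show that this condition fails with probability at most $1/20$. Hence
$$\mathbb E\sum_i|u_i||\Delta_i-\theta_i|\le\langle u,\theta\rangle/5,$$
and the second condition of (5) holds with probability at least $0.6$.

Run the strategy on $\mu$, and let $y$ be the point of $\mathcal N$ nearest to $4\sigma_1(o-\mathbf M\mu^{-1})$. On the event in (3), that vector is within $4\delta$ of $\mathbf M\Delta$, so $y$ is within $9\delta$ of $\mathbf M\Delta$. The conditional law $f_{u,\theta}$ of $y$ therefore gives $\mathcal Z(u,\theta)$ mass at least $1/2$.

Let $f_0$ be the law of $y$ when the strategy is run on $\mu^{-1}$ instead. It does not depend on $(u,\theta)$. By data processing,
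$$\tfrac12\ln\frac1{f_0(\mathcal Z(u,\theta))}-\ln2\le\mathrm{KL}(f_{u,\theta}\|f_0)\le\mathbb E\big[\mathrm{KL}(P_\mu\|P_{\mu^{-1}})\mid u,\theta\big].$$
Averaging and applying (7) proves (6).

*Step 4: one weight vector for all pairs.* Consider
$$\mathbb E\Big[\ln\frac1{f(\mathcal Z(u,\theta))}-240\langle p,\theta^2\rangle\Big].$$
Here $f$ ranges over distributions on $\mathcal N$ with $f\ge1/(2|\mathcal N|)$, and $p\ge0$ has total $\tau'$. The expression is continuous and convex in $(f,p)$, and affine in the distribution of $(u,\theta)$.

For each such distribution, let $f$ be the average of $f_0$ and the uniform distribution, and concentrate $p$ on a coordinate attaining $\kappa$. By (6), the value is at most $243$. So (F4) yields a single pair $(f,p^1)$ with
$$f(\mathcal Z(u,\theta))\ge\exp\big(-243-240\langle p^1,\theta^2\rangle\big)\quad\text{for all aligned }(u,\theta). \tag{8}$$
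Choose any positive $p^*\ge p^0+p^1$ of total $3\tau'$.

*Step 5: cuts.* Let $(F,s,D)$ be a request for $p^*$ and $d$, with $D_0=72\delta$. For each $t\in F$, choose $\theta_t\in\mathcal K_{p^*,d}$ aligned with $t-s$ such that $\langle t-s,\theta_t\rangle\ge D$. By (8) and averaging, some $y$ lies in $\mathcal Z(t-s,\theta_t)$ for at least an $e^{-483d}$ fraction of $F$.

For these rows, let $\Delta_t$ be as in (5), and let $c$ be a $\Delta_t$ that minimizes $\langle s,\Delta_t\rangle$. Then $c\in3\mathcal K_{p^*,d}$ and $\|\mathbf M(c-\Delta_t)\|_\infty\le18\delta$. Each of these rows therefore satisfies
$$\langle t-s,c\rangle\ge\langle t-s,\Delta_t\rangle-18\delta\ge D/2-18\delta\ge D/4 .$$
Thus every request has an $e^{-483d}$-cut, and Lemma 3 proves part 2. ∎

**Proof of Lemma 5.** Maximizing a linear function over $\mathcal K_{p,d}$ takes polynomial time, since a maximizer has the form $\theta_i=\mathrm{clip}_{[-1,1]}(\gamma u_i/p_i)$.

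If (a) fails, take $t$ and $\theta\in\mathcal K_{p,1}$ with $\langle t,\theta\rangle>4\delta$. Then $\theta\notin\mathcal K_{p^*,1}$, so $h=\theta^2$ and $d=1$ work.

Otherwise (b) fails at some $d=d_k$. Run the procedure of Lemma 3 on $\mathcal T_k$ with $D_0=200\delta$ and $\beta=1/(2N_d)$. Handle a request $(F,s,D)$ greedily. Pick a remaining row $t^j$ and a vector $\theta^j\in\mathcal K_{p,d}$ with $\langle t^j-s,\theta^j\rangle\ge D$. Remove every remaining row with $\langle t-s,\theta^j\rangle\ge D/4$, and repeat until none remains.

If this takes $J\le2N_d$ picks, one of the $\theta^j$ is a $\beta$-cut. If that happened for every request, Lemma 3 would give $\ln|\mathcal T_k|=O(d\log^4(2d))$. For $C_2$ large enough, this contradicts the failure of (b).

Hence some request takes $J>2N_d$ picks. For that request,
$$\langle t^i-t^j,\theta^i\rangle>3D/4\ge150\delta\qquad(i<j).$$
The rows $t^i$ with $\theta^i\in\mathcal K_{p^*,d}$ are thus $(p^*,d,144\delta)$-separated, so there are at most $N_d<J/2$ of them. All other indices have $\langle p^*,(\theta^i)^2\rangle>d$. Return $h=\frac1J\sum_j(\theta^j)^2$. ∎

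**Proof of Theorem 1.** The running time follows from Lemma 5 and the bound on the number of iterations. The expected number of labels is at most $2\tau'+12\lambda\tau'$.

*A plan is returned.* Assume $\mathrm{OPT}_\infty(\epsilon)\le\tau$ and the event of Lemma 1, so that $p^*$ exists. The quantity
$$\sum_i\frac{p_i^*}{3\tau'}\ln w_i-\ln\|w\|_1$$
is initially at least $-\ln n$ and is never positive. By Lemma 5 and $\ln(1+h_i)\ge h_i\ln2$, each update raises it by at least
$$\frac{d\ln2}{6\tau'}-\frac d{12\tau'}\ge\frac1{40\tau'} .$$
So there are at most $40\tau'\ln n$ updates, and some iteration passes both tests.

*Every returned plan is accurate.* Fix $x\in[-1,1]^U$ and put $\rho=400\delta$. The columns in $S$ contribute no error. Since $t=\sum_{k=0}^Kg_k$, Lemma 2 bounds the error on row $t$ by
$$\sum_{k=0}^K\Big(\rho+\Big|\sum_ig_{k,i}^\circ\,x_i\,(I_i/\pi_i-1)\Big|\Big).$$
Terms with $\pi_i=1$ vanish. The others are bounded by $\rho/(\lambda d_k)$ and have total variance at most $\rho^2/(\lambda d_k)$.

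As $t$ varies, $g_k$ takes at most $|\mathcal T_{k+1}|$ values, where $\mathcal T_{K+1}=\mathcal T$. For $C_3$ large enough, $\ln(2|\mathcal T_{k+1}|)\le\lambda d_k$. This follows from (b) when $k<K$, and from $d_K=\Lambda$ when $k=K$. By (F2), each level contributes $O(\rho)$ to the expected maximum error, for a total of $O(K\epsilon)$.

For several personas, let $\zeta$ be a vector of uniform signs indexed by personas, and let $\mathbf E=\hat{\mathbf\Psi}-\mathbf\Psi$. Since $\mathbf E[:,r]=\mathbb E_\zeta[\zeta_r\mathbf E\zeta]$,
$$\max_{u,r}|\mathbf E[u,r]|\le\mathbb E_\zeta\|\mathbf E\zeta\|_\infty .$$
The estimator is linear, so $\mathbf E\zeta$ is its error on $x=\mathbf L\zeta\in[-1,1]^U$. The bound just proved applies. ∎

### A.2 Proof of Theorem 2

**Size.** Let $s_k$ be the number of level-$k$ seeds. A test has at most $(|\Sigma|2^m)^r$ views. Hence $s_1=|\mathcal Y|$ and $s_{k+1}\le s_k(|\Sigma|2^m)^{rw_k}|\mathcal Y|$. By (1), the choice of $B$ and induction,
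$$\ln s_k\le\eta^2w_k. \tag{9}$$
The same count bounds the number of readers by $\exp(B^Kw_1)$. Since $B=\Gamma K^{O(1)}$, the graph before padding has size $\nu^{(\Gamma A)^{O(A)}}$. This is at most $n$ for $C_4$ large enough, and the graph can be built in time $\mathrm{poly}(n)$.

**The sampling property.** For $\mathcal A\subseteq\mathcal Y$, call a seed *$\mathcal A$-bad* if the fraction of its tests in $\mathcal A$ exceeds $|\mathcal A|/|\mathcal Y|+\eta$. The groups have equal size. By Hoeffding's inequality, each level-$k$ seed is $\mathcal A$-bad with probability at most $e^{-2\eta^2w_k}$, independently given the lower levels.

By (9) and (1), the probability that at least $|\mathcal Y|$ seeds of level $k$ are $\mathcal A$-bad is at most
$$\big(s_ke^{-2\eta^2w_k}\big)^{|\mathcal Y|}\le(100K^2)^{-2|\mathcal Y|}.$$
A union bound over the $K$ levels and $2^{|\mathcal Y|}$ sets shows that the following holds with probability at least $0.99$:

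> **(S)** For every $\mathcal A\subseteq\mathcal Y$, each level has fewer than $|\mathcal Y|$ seeds that are $\mathcal A$-bad.

Assume (S) from now on.

**Satisfiable formulas.** Let $(a_v^*)$ be the variable symbols of an assignment satisfying all edges. Draw an independent uniform sign $\sigma_{v,c}$ for each cell, and set
$$x_{v,c,z}=\tfrac12\big(1+\sigma_{v,c}\chi_{a_v^*}(z)\big).$$
All other users get label 0. Then $\alpha(v,c)=1/2$ and $\beta_{a_v^*}(v,c)=\sigma_{v,c}/2$.

Fix the coins of any strategy making at most $\Gamma\tau=m|\mathcal X|/100$ queries. On input $\sigma$, it touches at most 1% of the cells. Let $\sigma'$ be obtained by flipping the signs of all untouched cells. The map $\sigma\mapsto\sigma'$ is an involution that preserves the transcript.

Let $\mathcal A$ be the set of tests for which more than a tenth of the $rm$ neighboring cells are touched. By biregularity and Markov's inequality, $|\mathcal A|\le|\mathcal Y|/10$.

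Build a reader level by level. The current history has $|\mathcal Y|$ extensions to a seed, so by (S) one of them is not $\mathcal A$-bad. Choose it, and use the views given by $a^*$ and $\sigma$. For this reader, touched cells carry weight at most $0.2+\eta$ in (2). Every term on an untouched cell equals 1 under $\sigma$ and 0 under $\sigma'$. Her two affinities therefore differ by at least $0.8-3\eta>1/2$.

The common output cannot be $1/4$-accurate for both $\sigma$ and $\sigma'$. The average success probability is thus at most $1/2$, so $\mathrm{OPT}_\infty(1/4)>\Gamma\tau$.

**Unsatisfiable formulas.** A *profile* is a family $\gamma_v(a)\ge0$ with $\sum_a\gamma_v(a)^2\le1$ for every $v$. Call a test *active* for $\gamma$ if one of its views has $\operatorname{avg}_v\gamma_v(a_v)>2\eta$.

For any profile, at most an $\eta$ fraction of the tests are active. Indeed, each list $\{a:\gamma_v(a)\ge\eta\}$ has size at most $\eta^{-2}$. In a view witnessing that a test is active, more than an $\eta$ fraction of the symbols $a_v$ lie in their lists. Give each active test the common value $\varphi_{vy}(a_v)$ of such a view. Give each variable a random symbol from its list, or any symbol if the list is empty. The expected fraction of satisfied edges is at least $\eta^3$ times the active fraction, and it cannot exceed $\eta^4$.

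Now fix any labeling $x$ and use the following one-round strategy. For each level $k$ and variable $v$, independently choose a uniform cell $c_k(v)$ and label all of its users. This costs at most $KH|\mathcal X|$ labels. Estimate each level-$k$ view by replacing the average over $c$ with the single term $c=c_k(v)$, and substitute these estimates into (2). They are unbiased, and they are independent across the groups of a level.

*Mean parts.* The average mean part at level $k$ depends only on the seed. By Hoeffding's inequality and (9), all these averages are estimated within $\eta$, except with probability at most $\sum_k2s_ke^{-2\eta^2w_k}\le0.01$.

*Signed parts.* Both $\operatorname{avg}_c|\beta_a(v,c)|$ and $|\beta_a(v,c_k(v))|$ are profiles. Let $\mathcal A_k$ be the set of tests active for either one, so that $|\mathcal A_k|\le2\eta|\mathcal Y|$. Call a level-$k$ seed *exceptional* if it is $\mathcal A_k$-bad.

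At most a $3\eta$ fraction of the tests of a non-exceptional seed lie in $\mathcal A_k$. For any choice of views, its true and estimated average signed parts therefore both have magnitude at most $5\eta$. They differ by at most $10\eta$.

Next take $k<j$. By (S), there are fewer than $|\mathcal Y|$ exceptional level-$j$ seeds. They depend only on $x$ and the level-$j$ sample, and each of them fixes all views at level $k$. The level-$k$ sample is independent of them. By Hoeffding's inequality, the average signed part of those views is estimated within $\eta$, except with probability at most $2e^{-\eta^2w_k/2}$. By (1), the total failure probability over all $k<j$ and all exceptional seeds is at most $0.01$.

Suppose neither failure occurs, and consider any reader. Let $j$ be her highest level with an exceptional seed, or $0$ if there is none. The error in the signed part is at most $10\eta$ at each level above $j$, at most $2$ at level $j$, and at most $\eta$ at each level below $j$. The average over the $K$ levels is at most $12\eta$. Adding the mean parts and the approximation in (2), her total error is at most $14\eta$.

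*Other users.* The level-1 sample contains $|\mathcal X|\ge w_1$ independently chosen cells. It estimates the mean label of all data users within $\eta$ with probability at least $0.99$, and hence their affinities within $2\eta$. Another $K^2\le KH|\mathcal X|$ uniform labels estimate the common affinity of the padding users within $15\eta$ with probability at least $0.99$.

The strategy uses at most $\tau$ labels. With probability at least $0.96$, its error is at most $15\eta=1/(4A)$. ∎

### A.3 Proof of Theorem 3

For part 1, run ProtoPlan with $K=\lceil10\log\Lambda/\log\Gamma\rceil$, and accept if it returns a plan. If $\mathrm{OPT}_T(\epsilon)\le\tau$, this happens with probability at least $0.99$.

Conversely, suppose a plan is returned. Abort it whenever the sample exceeds six times its expected size. Two applications of Markov's inequality give a one-round strategy with success probability at least $2/3$, error $O(K\epsilon)$, and budget
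$$O(\tau\,\Gamma^{1/10}\log^4\Lambda)=O(\tau\,\Gamma^{9/10}).$$
For large $n$ and $C$, these are at most $A\epsilon$ and $\Gamma\tau$. Thus we never accept when $\mathrm{OPT}_T(A\epsilon)>\Gamma\tau$.

For part 2, let $c=\min\{1,1/(4C_4)\}$. Given a formula of size $\nu$, take $n=2^{\lceil\log\nu\rceil^2}$. Then $A\le\Gamma$ and
$$(\Gamma A)^{C_4A}\le\Gamma^{2C_4A}\le\sqrt{\log n},$$
so Theorem 2 applies. Set $\epsilon=1/(4A)$. Since $\mathrm{OPT}_\infty\le\mathrm{OPT}_T\le\mathrm{OPT}_1$, an algorithm for $\mathrm{Budget}_T(\Gamma,A)$ distinguishes the two cases of that theorem. It therefore decides 3SAT with bounded error in time $\mathrm{poly}(n)=\nu^{O(\log\nu)}$.

For constant $\Gamma$ and $A$, round both up to integers with $\Gamma\ge2$. Theorem 2 then applies with $n=\mathrm{poly}(\nu)$, so a randomized polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
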